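\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathtt{R}}
\newcommand{\Rn}{\hat{\mathtt{R}}}
\newcommand{\sRE}{\mathtt{sRE}_{1/2}^{\varepsilon}(P_X,P_Y)^2}
\newcommand{\sREn}{\mathtt{sRE}_{n,n}^{\varepsilon}(P_X,P_Y)^2}

\title{On the Sample Convergence of Soft Rank Energy:\\ A Short Proof via Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Werenski, Masud, Murphy and Aeron that the sample soft rank energy converges at the rate $n^{-1/2}$. Their proof passes through strong concavity of the dual entropic transport problem and convergence of the dual potentials. We replace that analysis by one inequality for positive matrices, proved by sorting the columns and inscribing a triangle under a concave polygon. The only a priori estimate needed is an upper bound on the density of the population coupling. As a result, in fixed dimension the constant improves from exponential to polynomial in the inverse regularization parameter. We also show that a restriction on the support radius, used in the original proof but omitted from its statement, cannot simply be dropped. Our own bound holds for every radius.
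\end{abstract}

\section{Introduction}

The \emph{soft rank energy} \cite{masud} is a multivariate two-sample statistic. It sends the pooled data to the unit cube by entropic optimal transport, with regularization $\eps>0$, and computes the energy distance between the images of the two samples. It is a smoothed form of the rank energy of Deb and Sen \cite{deb}. Werenski, Masud, Murphy and Aeron \cite{werenski} applied it to change point detection, where it must be estimated from two windows of $n$ observations. Their main statistical result \cite[Theorem 4.6]{werenski} is that, for $P_X,P_Y$ supported in the ball $B(0,r)\subset\mathbb{R}^d$,
\begin{equation}\label{eq:original}
\begin{split}
&\E\big|\sREn-\sRE\big|\\
&\qquad\qquad\le \frac{24r\sqrt{1+\eps^2}}{\sqrt{2n}}\exp(22r^2/\eps)+8\sqrt{\frac{d\pi}{n}}.
\end{split}
\end{equation}
The lemmas behind this bound \cite[Appendix D]{werenski} assume that the ball also contains the unit cube, that is, $r\ge\sqrt d$.

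This paper contributes the following.
\begin{enumerate}
\item \textbf{A Short Proof of Sample Convergence}: We derive \eqref{eq:original} from two elementary lemmas and a variance computation. The new step, Lemma \ref{lem:scaling}, bounds the distance from a positive matrix to its doubly stochastic rescaling by the error in its row and column sums. From entropic transport we use only the classical product form of the optimal coupling.

\item \textbf{A Stronger Bound}: Theorem \ref{thm:main} holds for all $r>0$ and implies \eqref{eq:original}, with its constants, whenever $r\ge\sqrt d/2$. For fixed $d$ its constant is polynomial in $r/\eps$.

\item \textbf{The Role of the Radius}: Proposition \ref{prop:radius} shows that \eqref{eq:original} is false if $r$ is allowed to be arbitrarily small. This example is not used in the proof of Theorem \ref{thm:main}.
\end{enumerate}

\section{Background}

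\subsection{Entropic Optimal Transport and Soft Rank Energy}

Write $\mathcal{P}(\Omega)$ for the probability measures on $\Omega$, $\Pi(\mu,\nu)$ for the couplings of $\mu$ and $\nu$, and $\norm{\cdot}$ for the Euclidean norm. The entropic transport problem is
\begin{equation}\label{eq:eot}
\min_{\gamma\in\Pi(\mu,\nu)}\int\tfrac12\norm{x-u}^2\,d\gamma(x,u)+\eps\,\mathrm{KL}(\gamma\,\|\,\mu\otimes\nu).
\end{equation}
We use the following standard qualitative fact, which is also the starting point of \cite{rigollet,werenski}.

\begin{theorem}[\cite{dimarino}; see also {\cite[Theorem 1]{rigollet}}]\label{thm:form}
If $\mu,\nu\in\mathcal{P}(\mathbb{R}^d)$ have bounded support, then \eqref{eq:eot} has a unique minimizer. Its density with respect to $\mu\otimes\nu$ has the form
\begin{equation}\label{eq:form}
p(x,u)=\alpha(x)\beta(u)e^{\langle x,u\rangle/\eps},
\end{equation}
where $\alpha,\beta$ are positive measurable functions such that, for all $x$ and $u$,
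\begin{equation}\label{eq:marginals}
\int p(x,u')\,d\nu(u')=1,\qquad \int p(x',u)\,d\mu(x')=1.
\end{equation}
\end{theorem}

The identities \eqref{eq:marginals} initially hold almost everywhere. As usual, we use them to define $\alpha$ and $\beta$ on the remaining null sets.

From now on $Q=\mathrm{Unif}([0,1]^d)$ and $P=\frac12(P_X+P_Y)$, where $P_X,P_Y\in\mathcal{P}(B(0,r))$. We write $p$ for the density \eqref{eq:form} of the pair $(P,Q)$.

\begin{definition}[\cite{masud}]
The \emph{entropic rank map} is $\R(x)\triangleq\int u\,p(x,u)\,dQ(u)$. With $X,X'\sim P_X$ and $Y,Y'\sim P_Y$ independent, the \emph{soft rank energy} is given by
\begin{align*}
\sRE\triangleq{}&2\E\norm{\R(X)-\R(Y)}\\
&-\E\norm{\R(X)-\R(X')}-\E\norm{\R(Y)-\R(Y')}.
\end{align*}
\end{definition}

\subsection{Estimating the Soft Rank Energy from Samples}

Put $N=2n$. Draw $X_1,\dots,X_n\sim P_X$, $Y_1,\dots,Y_n\sim P_Y$ and $U_1,\dots,U_N\sim Q$, all independently, and let
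\[
(W_1,\dots,W_N)=(X_1,\dots,X_n,Y_1,\dots,Y_n).
\]
Let $\hat p$ be the density \eqref{eq:form} of the pair $\big(\frac1N\sum_i\delta_{W_i},\frac1N\sum_j\delta_{U_j}\big)$. As in \cite[Appendix D]{werenski}, the sample and population problems have the same cost and the same $\eps$.

\begin{definition}[\cite{werenski}]
The \emph{entropic sample rank} is
\[
\Rn(W_i)\triangleq\frac1N\sum_{j=1}^N\hat p(W_i,U_j)U_j.
\]
The \emph{sample soft rank energy} is given by $\sREn\triangleq S_n(\Rn)$, where for any map $F$ defined on the sample
\begin{align*}
S_n(F)\triangleq\frac1{n^2}\sum_{i,j=1}^n\Big(&2\norm{F(X_i)-F(Y_j)}\\
&-\norm{F(X_i)-F(X_j)}-\norm{F(Y_i)-F(Y_j)}\Big).
\end{align*}
\end{definition}

By \eqref{eq:marginals}, both $\R$ and $\Rn$ take values in $[0,1]^d$.

\section{Sample Convergence of the Soft Rank Energy}\label{sec:main}

\subsection{Statistical Properties}

The difficulty in \eqref{eq:original} is to control $\Rn-\R$ at the same points that were used to compute $\Rn$. For i.i.d.\ samples, parametric rates for entropic potentials can be obtained by empirical process theory \cite{delbarrio}. The simplest earlier route that we know is that of Rigollet and Stromme \cite{rigollet}. They bound both the population and the empirical potentials from above and below, and prove that the empirical dual objective is strongly concave on bounded normalized potentials. A Polyak--{\L}ojasiewicz inequality then bounds the error in the potentials, which is transferred to the densities and finally to the maps. The proof in \cite{werenski} adapts this scheme to the pooled sample and adds the bounded differences inequality, using eleven lemmas in all.

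Stromme \cite{stromme} showed that strong concavity can be avoided, with constants polynomial in $1/\eps$. That argument gives the rate $n^{-1/4}$ for the $L^1$ error of the density, which is too slow for \eqref{eq:original}. Likewise, the recent bound of order $n^{-1/2}$ in \cite{leung} concerns the \emph{squared} Hellinger distance. Parametric rates with polynomial constants are obtained in \cite{stromme,gonzalez} by a finer study of the potentials, under geometric and density assumptions on the marginals. The proof of the following result never estimates the error in the potentials.

\begin{theorem}\label{thm:main}
Let $r,\eps>0$ and $P_X,P_Y\in\mathcal{P}(B(0,r))$, and set
\begin{equation}\label{eq:K}
K\triangleq\min\big\{e^{2r\sqrt d/\eps},\ (1+2r/\eps)^d\big\}.
\end{equation}
Then for every $n\ge1$,
\begin{equation}\label{eq:main}
\E\big|\sREn-\sRE\big|\le 50\,K^{3/2}\sqrt{\frac dn}.
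\end{equation}
In particular, \eqref{eq:original} holds whenever $r\ge\sqrt d/2$.
\end{theorem}

The complete proof occupies Sections \ref{sec:proof_density}--\ref{sec:proof_main}. From \cite{werenski} we keep the split into a map error and a Monte Carlo error. From \cite{rigollet} we keep the observation that the matrix $\frac1Np(W_i,U_j)$ has row and column sums close to $1$. The matrix $\frac1N\hat p(W_i,U_j)$ is a rescaling of it whose sums are exactly $1$, so the task is to show that this rescaling changes little.

\subsection{Stability of Matrix Scaling}

The first lemma bounds the entries of the population matrix. Its method, which compares $p(x,u)$ with its values at nearby points and then integrates, follows Stromme \cite{stromme}.

\begin{lemma}\label{lem:density}
With $K$ as in \eqref{eq:K}, we have $p\le K$ on $B(0,r)\times[0,1]^d$.
\end{lemma}

The second lemma takes the place of the dual analysis.

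\begin{lemma}\label{lem:scaling}
Let $K>0$, and let $A$ be an $N\times N$ matrix with entries in $(0,K/N]$, row sums $s_i$ and column sums $c_j$. Suppose that $\hat A_{ij}=a_iA_{ij}b_j$, with $a_i,b_j>0$, has all row and column sums equal to $1$. Then
\[
\sum_{i,j}|\hat A_{ij}-A_{ij}|\le(2K+1)\Delta,\qquad \Delta\triangleq\sum_i|s_i-1|+\sum_j|c_j-1|.
\]
\end{lemma}

The idea is as follows. Sort the columns so that $b_j$ decreases, and normalize the rows of $A$. Passing to $\hat A$ then moves mass to the left \emph{in every row}. These movements cannot cancel when the rows are added, so they show up in the column sums.

\begin{remark}
The lemma needs no lower bound on the entries of $A$, and no bound on $a$, $b$ or $\hat A$. By contrast, the stability estimate for scaling factors in \cite[Lemma 9]{landa} involves the smallest entry; see \cite{duan} for Hellinger stability and further references. We have not found Lemma \ref{lem:scaling} in the literature, but its tools are classical. Sorting by a likelihood ratio to obtain a concave curve is the Neyman--Pearson or Lorenz construction, and the inscribed triangle is the usual comparison of the Pietra and Gini indices \cite{gastwirth}. Level sets of the scaling factors are also a known tool in matrix scaling; see \cite{he} and its references.
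\end{remark}

\subsection{The Role of the Radius}

Multiplying the data and $\eps$ by the same positive number changes neither soft rank energy. The constant $K$ respects this invariance, whereas the first term of \eqref{eq:original} can be made arbitrarily small by such a rescaling. This leads to a counterexample when $r$ is unrestricted.

\begin{proposition}\label{prop:radius}
Let $d=901$, $n=10^6$ and $\eps=r^2$. Let $P_X=\delta_0$, and let $P_Y$ be uniform on the segment $\{te_1:0<t<r\}$. Then \eqref{eq:original} fails for all sufficiently small $r>0$. It also fails for some absolutely continuous $P_X,P_Y$.
\end{proposition}

The verification is in Section \ref{sec:proof_radius}.

\section{Conclusion and Future Work}

The parametric rate for the soft rank energy follows from an upper bound on one density and a monotonicity property of matrix scaling. We have not tried to optimize the power of $K$ in \eqref{eq:main}. Bounded support enters the estimates only through Lemma \ref{lem:density}. It would be of interest to treat unbounded data, as proposed in \cite{werenski}, by allowing the bound on the entries to vary from row to row.

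\begin{thebibliography}{99}

\bibitem{deb}
N.~Deb and B.~Sen.
Multivariate rank-based distribution-free nonparametric testing using measure transportation.
{\em Journal of the American Statistical Association}, 118(541):192--207, 2023.

\bibitem{delbarrio}
E.~del Barrio, A.~Gonz\'alez-Sanz, J.-M. Loubes, and J.~Niles-Weed.
An improved central limit theorem and fast convergence rates for entropic transportation costs.
{\em arXiv:2204.09105}, 2022.

\bibitem{dimarino}
S.~Di~Marino and A.~Gerolin.
An optimal transport approach for the Schr\"odinger bridge problem and convergence of Sinkhorn algorithm.
{\em Journal of Scientific Computing}, 85(2), 2020.

\bibitem{duan}
D.~Duan, H.~Lyu, and W.~Powell.
Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schr\"odinger bridges.
{\em arXiv:2604.23461}, 2026.

\bibitem{gastwirth}
J.~L. Gastwirth.
The estimation of the Lorenz curve and Gini index.
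{\em The Review of Economics and Statistics}, 54(3):306--316, 1972.

\bibitem{gonzalez}
A.~Gonz\'alez-Sanz, M.~Nutz, and A.~J. Stromme.
Finite-sample bounds for regularized optimal transport.
{\em arXiv:2606.25947}, 2026.

\bibitem{he}
K.~He.
Global Sinkhorn convergence and spectral stability of matrix scaling.
{\em arXiv:2611.08963}, 2026.

\bibitem{landa}
B.~Landa.
Scaling positive random matrices: concentration and asymptotic convergence.
{\em arXiv:2012.06393}, 2020.

\bibitem{leung}
P.~K. Leung, R.~Okada, and S.~L.-H. Wong.
Minimax estimation in entropic optimal transport.
{\em arXiv:2612.36049}, 2026.

\bibitem{masud}
S.~B. Masud, M.~Werenski, J.~M. Murphy, and S.~Aeron.
Multivariate soft rank via entropic optimal transport: sample efficiency and generative modeling.
{\em arXiv:2111.00043}, 2021.

\bibitem{rigollet}
P.~Rigollet and A.~J. Stromme.
On the sample complexity of entropic optimal transport.
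{\em arXiv:2206.13472}, 2022.

\bibitem{stromme}
A.~J. Stromme.
Minimum intrinsic dimension scaling for entropic optimal transport.
{\em arXiv:2306.03398}, 2023.

\bibitem{werenski}
M.~Werenski, S.~B. Masud, J.~M. Murphy, and S.~Aeron.
On rank energy statistics via optimal transport: Continuity, convergence, and change point detection.
{\em arXiv:2302.07964}, 2023.

\end{thebibliography}

\appendix

\section{Proofs from Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:density}}\label{sec:proof_density}

\begin{proof}
Put $L=2r/\eps$. For $x,x'\in B(0,r)$, the form \eqref{eq:form} gives
\[
\frac{p(x,u)\,p(x',u')}{p(x,u')\,p(x',u)}=e^{\langle x-x',\,u-u'\rangle/\eps}\le e^{L\norm{u-u'}}.
\]
Thus $p(x,u)\,p(x',u')e^{-L\norm{u-u'}}\le p(x,u')\,p(x',u)$. Integrating over $x'\sim P$ and then $u'\sim Q$, and using \eqref{eq:marginals}, we get
\[
p(x,u)\int e^{-L\norm{u-u'}}\,dQ(u')\le1.
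\]
For $u\in[0,1]^d$ the integral is at least $e^{-L\sqrt d}$, which is all that \eqref{eq:original} requires. Since $\norm{u-u'}\le\sum_k|u_k-u'_k|$, it is also at least
\[
\prod_{k=1}^d\int_0^1e^{-L|u_k-t|}\,dt\ge\Big(\frac{1-e^{-L}}{L}\Big)^d\ge(1+L)^{-d}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:scaling}}

\begin{proof}
Order the columns so that $b_1\ge\dots\ge b_N$, and put
\[
D_{ij}=\hat A_{ij}-\frac{A_{ij}}{s_i},\qquad G_i(k)=\sum_{j\le k}D_{ij}.
\]
Each row of $D$ sums to zero, so $G_i(0)=G_i(N)=0$.

Fix $i$ and draw the polygonal path from $(0,0)$ to $(s_i,0)$ with successive steps $(A_{ij},D_{ij})$, $j=1,\dots,N$. Its slopes $a_ib_j-1/s_i$ are nonincreasing, so it is concave and its vertex heights $G_i(k)$ are nonnegative. It rises and then falls by the same amount, so its peak has height $\frac12\sum_j|D_{ij}|$. The region under the path contains the triangle formed by the peak and the two endpoints. Comparing areas,
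\begin{equation}\label{eq:area}
\frac{s_i}{4}\sum_j|D_{ij}|\le\sum_{k=1}^N A_{ik}\,\frac{G_i(k-1)+G_i(k)}{2}\le\frac KN\sum_{k=1}^NG_i(k).
\end{equation}

The column sums of $D$ add up to zero. Hence, for every $k$,
\[
\sum_iG_i(k)\le\frac12\sum_j\Big|\sum_iD_{ij}\Big|
=\frac12\sum_j\Big|1-c_j+\sum_i(s_i-1)\frac{A_{ij}}{s_i}\Big|\le\frac\Delta2.
\]
Summing \eqref{eq:area} over $i$ therefore gives $\sum_{i,j}s_i|D_{ij}|\le2K\Delta$. Finally,
\[
\hat A_{ij}-A_{ij}=s_iD_{ij}+(1-s_i)\hat A_{ij},
\]
and $\sum_{i,j}|1-s_i|\hat A_{ij}=\sum_i|1-s_i|\le\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof_main}

\begin{proof}
Write $\theta=\sRE$. We bound $S_n(\Rn)-S_n(\R)$ and $S_n(\R)-\theta$ in turn.

\medskip\noindent\textbf{Map error.}
Put $A_{ij}=p(W_i,U_j)/N$ and $\hat A_{ij}=\hat p(W_i,U_j)/N$. By \eqref{eq:form}, the ratio $\hat p/p$ is a positive function of $x$ times a positive function of $u$. By \eqref{eq:marginals}, $\hat A$ is doubly stochastic, and by Lemma \ref{lem:density}, $A_{ij}\le K/N$. So Lemma \ref{lem:scaling} applies.

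Suppose $Z_1,\dots,Z_N$ are independent and the average of their laws is $\nu$. Since variances add, every bounded scalar or vector valued $\varphi$ satisfies
\[
\E\Big\|\frac1N\sum_k\varphi(Z_k)-\int\varphi\,d\nu\Big\|^2\le\frac1{N^2}\sum_k\E\norm{\varphi(Z_k)}^2=\frac1N\int\norm{\varphi}^2\,d\nu.
\]
This covers both $(U_j)$, with $\nu=Q$, and the pooled sample $(W_i)$, with $\nu=P$. Apply it conditionally on $W_i$ to $u\mapsto p(W_i,u)$ and $u\mapsto u\,p(W_i,u)$, and conditionally on $U_j$ to $x\mapsto p(x,U_j)$. Using $p^2\le Kp$, $\norm{u}\le\sqrt d$, \eqref{eq:marginals} and the Cauchy--Schwarz inequality, we obtain
\[
\E|s_i-1|,\ \E|c_j-1|\le\sqrt{\frac KN},\qquad
\E\Big\|\sum_jA_{ij}U_j-\R(W_i)\Big\|\le\sqrt{\frac{dK}{N}}.
\]
Let $\eta_i=\norm{\Rn(W_i)-\R(W_i)}$. Since $\Rn(W_i)=\sum_j\hat A_{ij}U_j$, Lemma \ref{lem:scaling} gives
\[
\frac1N\sum_i\E\eta_i\le\frac{\sqrt d}{N}\,\E\sum_{i,j}|\hat A_{ij}-A_{ij}|+\sqrt{\frac{dK}{N}}\le(4K+3)\sqrt{\frac{dK}{N}}.
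\]
Replacing $\R$ by $\Rn$ changes the distance between the images of $W_i$ and $W_j$ by at most $\eta_i+\eta_j$. As $K\ge1$, it follows that
\begin{equation}\label{eq:map}
\E|S_n(\Rn)-S_n(\R)|\le\frac8N\sum_i\E\eta_i\le56\,K^{3/2}\sqrt{\frac d{2n}}.
\end{equation}

\medskip\noindent\textbf{Monte Carlo error.}
Let $H_{ij}$ be the $(i,j)$ summand of $S_n(\R)$. It depends only on $(X_i,Y_i)$ and $(X_j,Y_j)$, and has mean $\theta$ when $i\ne j$. Both $|H_{ij}|$ and $|\theta|$ are at most $2\sqrt d$. Thus $\E[(H_{ij}-\theta)(H_{kl}-\theta)]$ vanishes when $i,j,k,l$ are distinct, and is always at most $16d$. At most $6n^3$ quadruples have a repeated index, so
\begin{equation}\label{eq:mc}
\E|S_n(\R)-\theta|^2\le\frac{6n^3\cdot16d}{n^4}=\frac{96d}{n}.
\end{equation}
Since $56/\sqrt2+\sqrt{96}<50$, the bounds \eqref{eq:map} and \eqref{eq:mc} prove \eqref{eq:main}.

\medskip\noindent\textbf{Recovering \eqref{eq:original}.}
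If $r\ge\sqrt d/2$, then $50K^{3/2}\sqrt d\le100\,re^{6r^2/\eps}$. Also $e^t\ge2t$ gives $\sqrt{1+\eps^2}\,e^{16r^2/\eps}\ge32r^2\ge8$. Since $100<8\cdot24/\sqrt2$, the right side of \eqref{eq:main} is at most the first term on the right side of \eqref{eq:original}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:radius}}\label{sec:proof_radius}

\begin{proof}
As $r\to0$ with $\eps=r^2$, the right side of \eqref{eq:original} tends to $8\sqrt{901\pi}/1000<1/2$. We show that the left side eventually exceeds $1/2$.

The measure $P$ lives on the first coordinate axis. By \eqref{eq:form} and \eqref{eq:marginals}, $\beta(u)$ depends only on $u_1$, and so does $p(x,u)$ for $x$ on that axis. The last $900$ coordinates of $\R(x)$ therefore equal $1/2$, which gives $\sRE\le2$.

For the sample statistic, write $Y_i=rT_ie_1$ and keep the $T_i$ and $U_j$ fixed as $r\to0$. Almost surely the $T_i$ are positive and distinct, and the $U_j$ have distinct first coordinates. In the empirical problem \eqref{eq:eot}, substitute $x=rte_1$, discard the terms fixed by the marginals, and divide by $r$. The objective becomes $-\int tu_1\,d\gamma+r\,\mathrm{KL}$, where $0\le\mathrm{KL}\le\log N$. Its minimizer thus converges to the unique maximizer of $\int tu_1\,d\gamma$, the coupling that is monotone in $(t,u_1)$.

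This coupling matches $Y_1,\dots,Y_n$ to the $n$ points $V_1,\dots,V_n$ among the $U_j$ with the largest first coordinates. It spreads the atom at $0$ evenly over the other $n$ points, whose mean we call $M$. Hence $S_n(\Rn)$ converges almost surely to
\[
S=\frac2n\sum_i\norm{V_i-M}-\frac1{n^2}\sum_{i,j}\norm{V_i-V_j}.
\]
The matching uses only first coordinates, so the last $900$ coordinates of the $V_i$ are independent uniform variables, independent of $M$. A uniform variable on $[0,1]$ has mean distance at least $1/4$ from any point, and $\norm{z}\ge\frac1{30}\sum_{k=2}^{901}|z_k|$. Therefore $\E\norm{V_i-M}\ge15/2$. Also $\E\norm{V_i-V_j}^2\le1+900/6=151$. By bounded convergence, the lower limit of the left side of \eqref{eq:original} is at least
\[
\E S-2\ge13-\sqrt{151}>1/2.
\]

For the last assertion, fix $r$ and $\eps$ for which \eqref{eq:original} fails. Convolve $P_X$ and $P_Y$ with the uniform law on $B(0,\delta)$, and replace $r$ by $r+\delta$. For each sample size, $S_n(\Rn)$ is a bounded continuous function of the data, because $\hat A$ is the unique minimizer of a jointly continuous objective over the compact set of doubly stochastic matrices. By Theorem \ref{thm:main}, the population value is the limit of the sample expectations, uniformly in $\delta\in[0,1]$, so it is continuous in $\delta$ as well. Both sides of \eqref{eq:original} are thus continuous at $\delta=0$, and the failure persists for small $\delta>0$.
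\end{proof}

\end{document}
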